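\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{The Entropy of the Deck in the Non-Uniform Labeled Lattice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the entropy of a randomly colored lattice survives in its deck. The vertices of a $d$-dimensional grid of side $n$ receive i.i.d.\ colors from a fixed non-uniform distribution $\pi$ on a finite set. The deck is the multiset of colored subgrids of side $k$, where $k\to\infty$ and $k=o(n)$. Gaudio, Guan, and Jin (2026) showed that the deck has entropy $o(n^d)$ when $k^dH(\pi)\le(1-\epsilon)\log n^d$, and suggested that a better encoding might extend this to $k^dH(\pi)\ge(1+\epsilon)\log n^d$. We prove a lower bound that rules this out, together with a matching upper bound. The deck retains a fraction $F_d(c_n)+o(1)$ of the entropy, where $c_n$ is the difference $\log n^d-k^dH(\pi)$ measured in standard deviations, and $F_d$ does not depend on $\pi$. The function $F_1$ is the Gaussian tail. For $d\ge2$ the profile is not Gaussian, and is given by an optimal covering problem for the level sets of the Slepian field. With high probability, the number of colorings with the observed deck is $\exp\big((1-F_d(c_n)+o(1))n^dH(\pi)\big)$. We also find the entropy of the deck up to polylogarithmic factors when $k^d=O(\log n)$.
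\end{abstract}

\section{Introduction}
\label{sec:intro}

In a shotgun assembly problem, a large object is observed only through its small pieces, and the locations of the pieces are lost. The basic example is DNA sequencing, where the object is a string and the pieces are its short substrings. The usual question is whether the pieces determine the object. A quantitative form of the question asks how much information they carry.

We consider the labeled lattice model of Mossel and Ross \cite{MR}. Let $G$ be a coloring of $\{0,\dots,n-1\}^d$ whose colors are drawn independently from a distribution $\pi$ on $[r]=\{1,\dots,r\}$. The \emph{card} at position $x\in\{0,\dots,n-k\}^d$ is the restriction of $G$ to $x+\{0,\dots,k-1\}^d$, translated to the origin. The \emph{deck} $D$ is the multiset of all cards. The lattice is \emph{identifiable} if no other coloring has the same deck. Since $D$ is a function of $G$, its Shannon entropy satisfies $H(D)\le H(G)=n^dH(\pi)$.

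For $d=1$, the identifiability threshold goes back to Dyer, Frieze, and Suen \cite{DFS}. For uniform $\pi$ and $d\ge2$, Ding and Liu \cite{DL} located it at $k^d\sim\log n^d/\log r$. Narayanan and Yap \cite{NY} and Demidovich, Panichkin, and Zhukovskii \cite{DPZ} sharpened this to two-point concentration. The impossibility results in \cite{DL,DPZ} rest on the fact that there are few possible decks.

For non-uniform $\pi$, Gaudio, Guan, and Jin \cite{GGJ} replaced this counting by entropy. They showed that $H(D)=o(n^d)$ when
\begin{equation}
\label{eq:ggj}
k^d\le\frac{(1-\epsilon)\log n^d}{H(\pi)},
\end{equation}
and deduced non-identifiability from Fano's inequality. In \cite[Section 5]{GGJ} they raised the possibility that a better encoding of the deck gives $H(D)=o(n^d)$ even with $1+\epsilon$ in place of $1-\epsilon$.

Our main contribution is an asymptotic formula for $H(D)/H(G)$ for non-uniform $\pi$, valid whenever $k\to\infty$ and $k=o(n)$. The ratio rises from $0$ to $1$ as $k^dH(\pi)-\log n^d$ crosses a window of order $k^{d/2}$, and we identify the limiting profile. This gives the exact range in which the entropy bound of \cite{GGJ} holds. It also gives the exponential growth rate of the number of colorings that share the deck, which is positive throughout the window.

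\subsection{Related Work}

\paragraph{Counting decks.} For fixed $k$, decks are the types of Markov random fields, whose number was studied by Baryshnikov, Duda, and Szpankowski \cite{BDS}. For growing $k$, our upper bound starts from the counting arguments of \cite{DL,DPZ,GGJ}.

\paragraph{Unordered data.} An unordered list is cheaper to store than an ordered one by the logarithm of the number of orderings; see Varshney and Goyal \cite{VG}. The same saving appears in the capacity of the one-dimensional torn-paper channel \cite{SV,RVS}, and we use it in our encoding. A window of square-root width is familiar from second-order source coding \cite{Strassen}, where the profile is Gaussian.

\paragraph{Jigsaws and rigidity.} Our lower bound splits a pattern into pieces according to where they occur in the lattice. Union bounds of this kind are used in \cite{DL,NY} and for random jigsaw puzzles \cite{Martinsson}. The functional $\rho$ defined below is a continuous analog of the Dilworth truncation of a submodular function, which appears in the Lov\'asz--Yemini formula for the rank of a planar framework \cite{LY}.

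\paragraph{}
Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves the main theorem. Section \ref{sec:tails} finds the tails of the profile, and Section \ref{sec:below} treats values of $k$ below the window. Section \ref{sec:discussion} compares the transition with the identifiability threshold, and Section \ref{sec:conclusion} lists open questions.

\section{Main Results}
\label{sec:main}

Throughout, $d\ge1$, $r\ge2$ and $\pi$ are fixed, every $\pi_i$ is positive, and logarithms are natural. We write
\[
N=n^d,\qquad K=k^d,\qquad H=H(\pi)=-\sum_i\pi_i\log\pi_i,\qquad V=\sum_i\pi_i(\log\pi_i+H)^2 .
\]
The variance $V$ is positive exactly when $\pi$ is non-uniform. In that case we set
\[
c_n=\frac{\log N-KH}{\sqrt{KV}}.
\]

We now define the profile. Let $Q=[0,1]^d$, and write $|A|$ for the volume of $A\subset\R^d$. The \emph{excess} of a nonempty compact set $A$ and the \emph{rank} of a compact set $E$ are
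\[
\ex(A)=|A+Q|-1,\qquad
\rho(E)=\inf\Big\{\sum_{i=1}^j\ex(A_i): E\subset A_1\cup\dots\cup A_j\Big\}.
\]
The infimum is over finite covers by nonempty compact sets, and $\rho(\emptyset)=0$. Let $\mathcal W$ be white noise on $\R^d$. The \emph{Slepian field} is the continuous version of $X(t)=\mathcal W(t+Q)$. It is a stationary centered Gaussian field with covariance $\prod_i(1-|t_i|)_+$. For integers $T\ge1$, put
\begin{equation}
\label{eq:F}
f_T(c)=\E\,\rho\big(\{t\in[0,T]^d:X(t)\ge c\}\big),\qquad F_d(c)=\lim_{T\to\infty}\frac{f_T(c)}{T^d}.
\end{equation}

\begin{theorem}
\label{thm:main}
The limit $F_d$ exists and is continuous and non-increasing. Suppose that $\pi$ is non-uniform, $k\to\infty$ and $k=o(n)$. Then
\[
\frac{H(D)}{H(G)}=F_d(c_n)+o(1).
\]
Moreover, the number $\cN$ of colorings with the same deck as $G$ satisfies
\[
\frac{\log\cN}{n^dH(\pi)}-\big(1-F_d(c_n)\big)\to0\qquad\text{in probability.}
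\]
\end{theorem}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $M_j$ be the maximum of the $j$-dimensional Slepian field over $[0,1]^j$.

\begin{theorem}
\label{thm:profile}
We have $F_1=1-\Phi$. For $d\ge2$ and every $c\in\R$,
\begin{equation}
\label{eq:sandwich}
0<\P(M_{d-1}\ge c)\le F_d(c)\le\P(M_d\ge c)<1,
\end{equation}
and as $c\to+\infty$,
\[
F_d(c)=\Theta\big(c^{2d-3}e^{-c^2/2}\big),\qquad 1-F_d(-c)=e^{-(2^{d-1}+o(1))c^2}.
\]
\end{theorem}

The two theorems immediately give the following.

\begin{corollary}
\label{cor:range}
Suppose that $\pi$ is non-uniform, $k\to\infty$ and $k=o(n)$.
\begin{enumerate}
\item $H(D)=o(n^d)$ if and only if $c_n\to+\infty$.
\item $H(D)=(1-o(1))H(G)$ if and only if $c_n\to-\infty$. In particular, this holds when $k^d\ge(1+\epsilon)\log n^d/H(\pi)$.
\item If $c_n$ is bounded below, then there is $a>0$ such that $\cN\ge e^{an^d}$ with high probability.
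\end{enumerate}
\end{corollary}

\begin{remark}
Slepian \cite{Slepian} showed that $\P(M_1<c)=\Phi(c)^2-c\varphi(c)\Phi(c)-\varphi(c)^2$. Hence $F_2(0)\ge3/4+\varphi(0)^2>0.909$. At the center of the window, the deck of a string holds half of its entropy, while the deck of a planar lattice holds more than $90\%$.
\end{remark}

Below the window, $H(D)$ has smaller order than $n^d$. Our last result determines it up to polylogarithmic factors.

\begin{theorem}
\label{thm:below}
Let $\pi$ be uniform or non-uniform, and suppose that $k\to\infty$ and $k^d=O(\log n)$. Put
\[
Z=\min_{0\le s\le1}\ n^{ds}\Big(\sum_i\pi_i^s\Big)^{k^d}.
\]
Then $Z(\log n)^{-C}\le H(D)\le CZ\log n$ for some constant $C$ and all large $n$.
\end{theorem}

The idea behind Theorem \ref{thm:main} is as follows. Cards of probability well above $1/N$ come in few types, so their counts are cheap to store. The positions of the remaining, rare, cards look like the set $\{X\ge c_n\}$, scaled by $k$. A group of rare cards with positions in $kA$ can be stored as one patch of entropy about $KH|A+Q|$. The deck does not record where the patch lies, which saves about $\log N\approx KH$. The group therefore costs $KH\ex(A)$, and the best grouping costs $KH$ times the rank. The main work is to show that no other encoding does better.

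\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\subsection{Preliminaries}

A \emph{pattern} is a coloring $w$ of a finite subset of $\Z^d$. Its \emph{information} is $h(w)=-\sum_y\log\pi_{w(y)}$, so it has probability $e^{-h(w)}$. Distances and diameters are taken in the supremum norm, and $A^\gamma$ denotes the closed $\gamma$-neighborhood of $A$.

Fix $T$, let $B=\{0,\dots,(T+1)k-1\}^d$, and let $W$ be a random pattern on $B$ with i.i.d.\ colors of law $\pi$. For $t\in[0,T]^d$, the vertices $y$ with $y/k\in t+[0,1)^d$ form a cube $C_t\subset B$ of side $k$. Put
\[
X_k(t)=\frac{h(W|_{C_t})-KH}{\sqrt{KV}}.
\]

\begin{lemma}[Invariance principle]
\label{lem:invariance}
As $k\to\infty$, we can couple $W$ and $X$ so that $\sup_{[0,T]^d}|X_k-X|\to0$ in probability.
\end{lemma}
\begin{proof}
Wichura's theorem \cite{Wichura} states that the normalized partial sums, over boxes anchored at the origin, of i.i.d.\ variables with mean zero and variance one converge weakly to the Brownian sheet. Both $X_k(t)$ and $X(t)$ are alternating sums of these processes over the corners of $t+Q$. Since the limit is continuous, Skorokhod's representation gives uniform convergence.
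\end{proof}

The rank is monotone and finitely subadditive, and it is at most $(T+1)^d$ on subsets of $[0,T]^d$. We also need the following facts.

\begin{lemma}
\label{lem:excess}
Let $A$ be nonempty and compact, let $0<\gamma\le1$, and let $Q'=\{0\}\times[0,1]^{d-1}$.
\begin{enumerate}
\item[(a)] $\ex(A)\ge\min(1,\diam A)$. A cube of side $\gamma$ has excess at most $2^d\gamma$.
\item[(b)] $|A+bQ|\le(b/a)^d|A+aQ|$ for $0<a\le b$. In particular, $|A^\gamma+Q|\le(1+2\gamma)^d|A+Q|$.
\item[(c)] $\ex(A)\ge|A+Q'|$.
\item[(d)] If $A$ is connected, then $\rho(A)=\ex(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Two unit cubes whose centers are at distance $\Delta$ have a union of volume at least $1+\min(1,\Delta)$. A cube of side $\gamma$ has excess $(1+\gamma)^d-1$.

(b) On each line parallel to the first axis, $A+aQ$ is a finite union of intervals of length at least $a$. Lengthening each of them by $b-a$ multiplies the total length by at most $b/a$. Repeat this in the other coordinates.

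(c) On each line parallel to the first axis that meets $A+Q'$, passing from $A+Q'$ to $A+Q$ adds length at least $1$. The set of these lines has $(d-1)$-dimensional volume at least $1$.

(d) If $A_1$ meets $A_2$, then $A_1+Q$ and $A_2+Q$ share a unit cube, so $\ex(A_1\cup A_2)\le\ex(A_1)+\ex(A_2)$. We can therefore merge the sets of any cover until they are disjoint, without increasing the cost. One of them then contains $A$.
\end{proof}

The theorem reduces to three properties.

\begin{proposition}
\label{prop:reduction}
Theorem \ref{thm:main} follows if the properties below hold under its hypotheses.
\begin{enumerate}
\item The limit $F_d$ exists. The functions $f_T$ and $F_d$ are continuous and non-increasing, $F_d(-\infty)=1$ and $F_d(+\infty)=0$.
\item If $c\in\R$ and $c_n\le c$ for all large $n$, then $H(D)\ge(F_d(c)-o(1))NH$.
\item If $c\in\R$ and $c_n\ge c$ for all large $n$, then for every $\eta>0$ there is a deterministic set of at most $\exp((F_d(c)+\eta)NH)$ decks that contains $D$ with high probability.
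\end{enumerate}
\end{proposition}
\begin{proof}
By passing to subsequences, we may assume that $c_n\to c\in[-\infty,\infty]$. Let $J$ be minus the logarithm of the probability of the observed deck. Then $\E J=H(D)$ and $0\le J\le h(G)=O(N)$.

The decks with $J>u$ in any set of $L$ decks have total probability at most $Le^{-u}$. So Properties 1 and 3 show that, for every $\eta>0$, we have $J\le(F_d(c)+\eta)NH$ with high probability. When $c=-\infty$, this follows instead from $J\le h(G)$ and the law of large numbers. Properties 1 and 2 give $\E J\ge(F_d(c)-o(1))NH$. Since $J/N$ is bounded, these two facts imply that $J/(NH)\to F_d(c)$ in mean and in probability. This proves the first formula.

By reading the first vertex of every card, we learn from the deck how many vertices of each color lie in $\{0,\dots,n-k\}^d$. Thus the informations of two colorings with the same deck differ by $O(kn^{d-1})=o(N)$. It follows that $J=h(G)-\log\cN+o(N)$. Since $h(G)/N\to H$ in probability, the second formula follows.
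\end{proof}

\subsection{Proof of Property 1}

\begin{lemma}[Property 1]
\label{lem:property1}
Property 1 holds. Furthermore, $F_1=1-\Phi$, and $\P(M_{d-1}\ge c)\le F_d(c)\le\P(M_d\ge c)$ for $d\ge2$.
\end{lemma}
\begin{proof}
A slight enlargement of a finite cover of $\{g\ge c\}$ also covers $\{g'\ge c\}$ for all continuous $g'$ uniformly close to $g$. By Lemma \ref{lem:excess}(b), the map $g\mapsto\rho(\{g\ge c\})$ is therefore upper semicontinuous on $C([0,T]^d)$. In particular it is measurable, and $f_T$ is well defined.

Subadditivity and stationarity give $f_S\le\lceil S/T\rceil^df_T$. In the other direction, let $B_1,B_2,\dots$ be finitely many closed cubes of side $T$ at mutual distance at least $1$. The cubes $B_i+Q$ have disjoint interiors, so $\ex(A)\ge\sum_i\ex(A\cap B_i)$, where the sum is over nonempty intersections. Hence $\rho(E)\ge\sum_i\rho(E\cap B_i)$, and $f_S\ge\lfloor S/(T+1)\rfloor^df_T$. These two bounds show that $F_d$ exists and that
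\[
\frac{f_T(c)}{(T+1)^d}\le F_d(c)\le\frac{f_T(c)}{T^d}.
\]
As $f_T\le(T+1)^d$, the convergence in \eqref{eq:F} is uniform in $c$.

Adding the constant density $\delta$ to the white noise on $[0,T+1]^d$ raises $X$ by $\delta$ on $[0,T]^d$. By the Cameron--Martin formula, this changes the law of the noise by $O_T(\delta)$ in total variation. So $f_T$ is continuous, and therefore $F_d$ is continuous. Both are clearly non-increasing.

For $E=\{t\in[0,T]^d:X(t)\ge c\}$, Lemma \ref{lem:excess}(c) and the cover by a single set give
\[
|E+Q'|\le\rho(E)\le|E+Q|.
\]
A point $y$ lies in $E+Q$ exactly when $y-Q$ meets $E$, and similarly for $Q'$. Taking expectations and letting $T\to\infty$ gives the stated bounds for $d\ge2$. For $d=1$, the lower bound reads $\rho(E)\ge|E|$, and covering $E$ by intervals gives $\rho(E)\le|E|$. Thus $F_1=1-\Phi$. In both cases the limits at $\pm\infty$ follow.
\end{proof}

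\subsection{Proof of Property 2}

We first bound the entropy of the deck from below in terms of the probability that it contains all cards of a fixed pattern.

\begin{lemma}
\label{lem:information}
Let $B_1,\dots,B_m$ be disjoint translates, inside the lattice, of a cube $B_0$ of side at least $k$. Let $D'$ be the multiset of cards of $G$ that meet some $B_i$. For a pattern $w$ on $B_0$, let $\mathsf p(w)$ be the probability that every card of $w$ occurs in $D'$. Then
\[
H(D)\ge m\sum_we^{-h(w)}\log\frac1{\mathsf p(w)}.
\]
\end{lemma}
\begin{proof}
Let $W_i=G|_{B_i}$, and let $O$ be the coloring outside the cubes. Given $O$, the multisets $D$ and $D'$ determine each other. Since $O,W_1,\dots,W_m$ are independent,
\[
H(D)\ge H(D'\mid O)=I(W_1,\dots,W_m;D',O)\ge\sum_{i=1}^mI(W_i;D').
\]
Conditioned on $W_i=w$, the law of $D'$ is supported on an event of unconditional probability $\mathsf p(w)$. Its relative entropy with respect to the unconditional law is therefore at least $\log(1/\mathsf p(w))$. Averaging over $w$ bounds $I(W_i;D')$ as required.
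\end{proof}

We apply this with $B_0=B$. Fix $T$ and $\delta>0$, assume that $c_n\le c$, and put
\[
\ell=\lfloor k^{3/4}\rfloor,\qquad s=\lfloor k/\ell\rfloor,\qquad \Gamma_\ell=[0,T]^d\cap\ell^{-1}\Z^d .
\]
We will test only the cards $C_t$ with $t\in\Gamma_\ell$. This grid is coarse enough for a union bound over all of its partitions. It is also fine enough that matching its rare cards one at a time is too costly.

Divide $B$ into \emph{cells}, according to the half-open cube of side $1/\ell$ of the grid $\ell^{-1}\Z^d$ that contains $y/k$. Every $C_t$ with $t\in\Gamma_\ell$ is a union of cells. Call a pattern on $B$ \emph{regular} if
\begin{enumerate}
\item[(R1)] its restriction to every cell has information at least $(1-k^{-1/16})KH\ell^{-d}$, and
\item[(R2)] no two distinct cubes of side $s$ in $B$ carry the same pattern.
\end{enumerate}
The pattern $W$ is regular with high probability. Indeed, a cell has $(1+O(k^{-1/4}))K\ell^{-d}$ vertices, so (R1) follows from Hoeffding's inequality and a union bound. For (R2), reveal the colors in lexicographic order. Two given cubes, overlapping or not, then agree with probability at most $(\max_i\pi_i)^{s^d}$, and there are $k^{O(1)}$ pairs.

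\begin{lemma}
\label{lem:containment}
Let $w$ be regular, and let $\cR$ be the set of $t\in\Gamma_\ell$ with $h(w|_{C_t})\ge KH+(c+\delta)\sqrt{KV}$. Then, uniformly in $w$,
\[
\log\frac1{\mathsf p(w)}\ \ge\ \min_{\cR=A_1\sqcup\dots\sqcup A_j}\Big[\delta j\sqrt{KV}+(1-o(1))KH\sum_{i=1}^j\ex(A_i)\Big]-o(K),
\]
where the minimum is over all partitions of $\cR$ into nonempty sets.
\end{lemma}
\begin{proof}
Suppose that every card of $w$ occurs in $G$. For each $t\in\cR$, choose a shift $z(t)\in\Z^d$ with $G(y+z(t))=w(y)$ for all $y\in C_t$. The level sets of $z$ form a partition $A_1,\dots,A_j$ of $\cR$, with distinct shifts $z_1,\dots,z_j$. Call $i$ \emph{free} if $B+z_i$ is disjoint from $B+z_{i'}$ for all $i'<i$, and \emph{attached} otherwise. Let $C_t^-$ be $C_t$ with its outer layer of cells removed, and define
\[
U_i=\bigcup_{t\in A_i}C_t\quad\text{if $i$ is free},\qquad U_i=\bigcup_{t\in A_i}C_t^-\quad\text{if $i$ is attached}.
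\]

We claim that the sets $U_i+z_i$ are pairwise disjoint. Let $i'<i$. There is nothing to prove if $i$ is free. If $i$ is attached and the two sets meet, then $C_t^-+z_i$ meets $C_{t'}+z_{i'}$ for some $t\in A_i$ and $t'\in A_{i'}$. The removed layer has thickness at least $s$, and the two cards have the same side. Hence $(C_t+z_i)\cap(C_{t'}+z_{i'})$ contains a cube $S$ of side $s$. Then $w$ carries the same pattern on $S-z_i$ and on $S-z_{i'}$, which contradicts (R2).

It follows that a given partition, with given shifts, occurs with probability at most $\prod_ie^{-h(w|_{U_i})}$. We now sum over the shifts in order.

If $i$ is free, there are at most $N$ choices for $z_i$. The set $U_i$ consists of one card $C_t$ with $t\in\cR$ and $\ell^d\ex(A_i)$ further cells. Since $\log N\le KH+c\sqrt{KV}$, condition (R1) shows that the contribution of $i$ is at most
\begin{equation}
\label{eq:factor}
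\exp\Big(-\delta\sqrt{KV}-(1-o(1))KH\ex(A_i)\Big).
\end{equation}

If $i$ is attached, there are at most $j2^d\,\#B=k^{O(1)}$ choices for $z_i$. By Lemma \ref{lem:excess}(b), the set $U_i$ contains at least $\ell^d(1-2/\ell)^d(1+\ex(A_i))$ cells. The contribution of $i$ is thus at most $k^{O(1)}\exp(-(1-o(1))KH(1+\ex(A_i)))$, which is again bounded by \eqref{eq:factor}.

Finally, the number of ordered partitions of $\cR$ with each part marked free or attached is $\exp(O(\ell^d\log\ell))=e^{o(K)}$.
\end{proof}

The next lemma passes from partitions of the grid to covers in the continuum. It is needed because the number of parts is unbounded, and parts of small diameter have small excess.

\begin{lemma}
\label{lem:geometry}
Let $E\subset[0,T]^d$ be compact, and let $\gamma_0,\eta>0$. For all large $\ell$, any nonempty sets $A_1,\dots,A_j\subset\Gamma_\ell$ that cover $E^{\gamma_0}\cap\Gamma_\ell$, with $j\le\ell^{0.9d}$, satisfy
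\[
\sum_{i=1}^j\ex(A_i)\ge\rho(E)-\eta .
\]
\end{lemma}
\begin{proof}
For $d=1$ we have $\ex(A_i)\ge(\#A_i-1)/\ell$, and $E^{\gamma_0}\cap\Gamma_\ell$ has at least $\ell|E|=\ell\rho(E)$ points. The claim follows.

Let $d\ge2$. We may assume that $\sum_i\ex(A_i)\le(T+1)^d$. Put $\Delta_i=\min(1,\diam A_i)$, so that $\sum_i\Delta_i\le(T+1)^d$ by Lemma \ref{lem:excess}(a). Below, $C$ denotes constants depending only on $T$ and $d$.

Fix a power of two $\gamma<\min(1,\gamma_0)$, and tile $[0,T]^d$ by closed cubes of side $\gamma$. Call $A_i$ \emph{large} if $\Delta_i\ge\gamma$. We cover $E$ by the sets $A_i^\gamma$ with $A_i$ large, together with the tiles that meet $E$ but meet no large set. This is a cover, because a tile that meets $A_i$ lies in $A_i^\gamma$.

By Lemma \ref{lem:excess}(b), $\ex(A_i^\gamma)\le\ex(A_i)+C\gamma$. Each tile in the cover has at least $(\gamma\ell/2)^d$ grid points in its interior, and all of them belong to sets that are not large. Such a set has at most $(\ell\Delta_i+1)^d$ points. The number of tiles in the cover is therefore at most
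\[
C\sum_{i:\Delta_i<\gamma}(\Delta_i/\gamma)^d+Cj(\gamma\ell)^{-d},
\]
and each has excess at most $C\gamma$. Since $d\ge2$ and $j=o(\ell^d)$, we obtain
\[
\rho(E)\le\sum_i\ex(A_i)+C\sum_{i:\Delta_i>0}\Delta_i\min\Big(\frac\gamma{\Delta_i},\frac{\Delta_i}\gamma\Big)+o(1)
\]
as $\ell\to\infty$ with $\gamma$ fixed.

For any $\Delta>0$, the sum of $\min(\gamma/\Delta,\Delta/\gamma)$ over all powers of two $\gamma$ is at most $4$. Averaging the last inequality over $L$ fixed values of $\gamma$ thus bounds its middle term by $C/L$. Take $L$ large, and then $\ell$ large.
\end{proof}

\begin{lemma}[Property 2]
If $c_n\le c$ for all large $n$, then $H(D)\ge(F_d(c)-o(1))NH$.
\end{lemma}
\begin{proof}
Use the coupling of Lemma \ref{lem:invariance}, and let $E=\{t\in[0,T]^d:X(t)\ge c+2\delta\}$. By continuity, there is a random $\gamma_0>0$ such that $X\ge c+3\delta/2$ on $E^{\gamma_0}\cap[0,T]^d$. With high probability, $W$ is regular and $\sup|X_k-X|\le\delta/2$. On this event, the set $\cR$ of Lemma \ref{lem:containment}, for $w=W$, contains $E^{\gamma_0}\cap\Gamma_\ell$.

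Consider the minimum in Lemma \ref{lem:containment}. If $j>\ell^{0.9d}$, then $j\sqrt K/K\to\infty$, so the first term alone exceeds $KH(T+1)^d\ge KH\rho(E)$. If $j\le\ell^{0.9d}$, then Lemma \ref{lem:geometry} applies. Hence, for every $\eta>0$, with high probability
\[
\log\frac1{\mathsf p(W)}\ge KH(\rho(E)-\eta).
\]
The left side is always non-negative and $\rho(E)$ is bounded, so $\E\log(1/\mathsf p(W))\ge KH(f_T(c+2\delta)-o(1))$.

Now apply Lemma \ref{lem:information} with $m=\lfloor n/((T+1)k)\rfloor^d$. Since $k=o(n)$, we get
\[
\liminf_{n\to\infty}\frac{H(D)}{NH}\ge\frac{f_T(c+2\delta)}{(T+1)^d}.
\]
Let $\delta\to0$ and then $T\to\infty$.
\end{proof}

\subsection{Proof of Property 3}

We describe the deck by a short record. Fix $T$, $\delta>0$ and an integer $\ell$, which now does not grow with $n$. Tile $[0,T]^d$ by closed cubes of side $1/\ell$, and call a nonempty union of tiles a \emph{shape}. There are boundedly many shapes.

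For $E\subset[0,T]^d$, let $\rho_\ell(E)$ be the least total excess of a family of shapes that share no tile and together contain every tile meeting $E$. Then $\rho_\ell$ is monotone and at most $(T+1)^d$. For compact $E$,
\begin{equation}
\label{eq:rho_l}
\limsup_{\ell\to\infty}\rho_\ell(E)\le\rho(E).
\end{equation}
To see this, take a finite cover of $E$, assign each tile meeting $E$ to one set of the cover that it meets, and apply Lemma \ref{lem:excess}(b).

\begin{lemma}[Property 3]
If $c_n\ge c$ for all large $n$, then for every $\eta>0$ there is a deterministic set of at most $\exp((F_d(c)+\eta)NH)$ decks that contains $D$ with high probability.
\end{lemma}
\begin{proof}
Call a card \emph{common} if its information is less than $KH+(c-\delta)\sqrt{KV}$, and \emph{rare} otherwise. A common card has probability at least $e^{\delta\sqrt{KV}}/N$, so the number $Y$ of possible common cards is $o(N)$.

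Divide the positions into $m=\lfloor(n-k+1)/(Tk)\rfloor^d$ \emph{blocks}, each a translate of $\{0,\dots,Tk-1\}^d$, and a remainder near the boundary. Within a block we use coordinates relative to its corner, and we assign the position $x$ to the tile whose half-open version contains $x/k$. The \emph{patch} of shape $A$ in a block is the coloring of the union of the cards whose positions are assigned to tiles of $A$. It has at most $(1+o(1))K|A+Q|$ vertices.

By the law of large numbers, there is a sequence $\eta_n\to0$ with the following property. With probability $1-o(1)$, the patch of every shape $A$ in a given block has information at most $(1+\eta_n)KH|A+Q|$. Call such a block \emph{typical}. By Markov's inequality, with high probability only $o(m)$ blocks are not typical.

For a block $b$, let $E_b$ be the set of points $x/k$ such that the card at $x$ is rare. In each typical block, choose a family of shapes attaining $\rho_\ell(E_b)$. We record:
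\begin{enumerate}
\item the multiplicity of each common card;
\item the colors within distance $(T+1)k$ of the boundary;
\item the list of blocks that are not typical, and the colors of all their cards;
\item for each shape $A$, the multiset of patches of shape $A$ chosen in typical blocks.
\end{enumerate}
Each rare position in a typical block is assigned to exactly one chosen patch. Items 2--4 therefore determine the multiset of rare cards, and the record determines $D$.

Item 1 takes at most $\binom{N+Y}{Y}=e^{o(N)}$ values. Item 2 takes $e^{o(N)}$ values, and so does item 3 when only $o(m)$ blocks are not typical.

For item 4, let $m_A\le m$ be the number of chosen patches of shape $A$. The vector $(m_A)$ takes $m^{O(1)}$ values. The patches of shape $A$ come from a set of $Y_A\le\exp((1+\eta_n)KH|A+Q|)$ patterns, so the number of possible multisets is at most
\[
\frac{(Y_A+m)^{m_A}}{m_A!}\le e^m\Big(1+\frac{Y_A}m\Big)^{m_A}.
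\]
Since $c_n\ge c$, we have $\log m\ge(1-o(1))KH$, and hence $\log(1+Y_A/m)\le KH(\ex(A)+o(1))$. Given $(m_A)$, the logarithm of the number of values of item 4 is thus at most $KH\sum_Am_A\ex(A)+o(N)$.

By construction, $\sum_Am_A\ex(A)\le\sum_b\rho_\ell(E_b)$. The terms on the right are bounded and identically distributed, and non-adjacent blocks depend on disjoint sets of vertices. By Chebyshev's inequality, their average is within $o(1)$ of its mean with high probability. Let $E=\{t\in[0,T]^d:X(t)\ge c-2\delta\}$. Under the coupling of Lemma \ref{lem:invariance}, a given $E_b$ lies in $E$ with high probability, so the mean is at most $\E\rho_\ell(E)+o(1)$.

Since $mK\le N/T^d$, with high probability $D$ lies in a deterministic set of at most
\[
\exp\Big(\big(T^{-d}\,\E\rho_\ell(E)+o(1)\big)NH\Big)
\]
decks. By \eqref{eq:rho_l} and boundedness, $\limsup_\ell\E\rho_\ell(E)\le f_T(c-2\delta)$. Choosing $T$ large, then $\delta$ small, then $\ell$ large completes the proof.
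\end{proof}

\section{Proof of Theorem \ref{thm:profile}}
\label{sec:tails}

Lemma \ref{lem:property1} gives the case $d=1$ and the inner inequalities in \eqref{eq:sandwich}. The first strict inequality follows from $\P(M_{d-1}\ge c)\ge1-\Phi(c)$, and the last follows from \eqref{eq:hole} below. It remains to find the tails for $d\ge2$.

The covariance of the Slepian field is $1-(1+o(1))\sum_i|t_i|$ near $0$, and is less than $1$ away from $0$. The Pickands asymptotics \cite[Lemma 6.1 and Theorem 7.1]{Piterbarg} therefore give, as $c\to+\infty$,
\begin{equation}
\label{eq:pickands}
\P\Big(\max_{[0,c^{-2}]^d}X\ge c\Big)=\Theta(1-\Phi(c)),\qquad
\P(M_j\ge c)=\Theta\big(c^{2j}(1-\Phi(c))\big).
\end{equation}

\paragraph{The right tail.} Cover $\{X\ge c\}$ by those cubes of a tiling of side $c^{-2}$ that meet it. Each has excess $O(c^{-2})$, so \eqref{eq:pickands} gives $F_d(c)=O(c^{2d-2}(1-\Phi(c)))$. The bound $F_d(c)\ge\P(M_{d-1}\ge c)$ has the same order. Thus $F_d(c)=\Theta(c^{2d-3}e^{-c^2/2})$.

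\paragraph{The left tail, lower bound.} Choose $a$ with $\P(M_d<a)\ge1/2$, and let $c>-a$. Subtracting the constant density $a+c$ from the white noise on $[0,2]^d$ lowers $X$ by $a+c$ on $Q$. This shift has Cameron--Martin norm $2^{d/2}(a+c)$, so the Neyman--Pearson lemma gives
\begin{equation}
\label{eq:hole}
1-F_d(-c)\ge\P(M_d<-c)\ge\Phi\big(-2^{d/2}(a+c)\big).
\end{equation}
The right side is positive, and equals $e^{-(2^{d-1}+o(1))c^2}$ as $c\to+\infty$.

\paragraph{The left tail, upper bound.} Call a cube $z+Q$ with $z\in\Z^d$ \emph{open} if $X\ge-c$ on it, and \emph{closed} otherwise. A cube is closed with probability $\theta=\P(M_d>c)=e^{-(1/2+o(1))c^2}$. Cubes whose indices are congruent modulo $2$ are independent. Two cubes are adjacent if they intersect.

Put $L=4^d$. For $\epsilon\in\{\pm1\}^d$, consider the ray of cubes $i\epsilon+Q$ with $1\le i\le L$. Each ray touches $Q$. Different rays depend on the noise in different orthants around $(1,\dots,1)$, so they are independent. The probability that no ray is entirely open is thus at most $(L\theta)^{2^d}$.

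Suppose that an open ray lies in a finite open cluster. The exterior boundary of this cluster consists of at least $L$ closed cubes and is connected \cite{Timar}. There are at most $C^j$ connected sets of $j$ cubes surrounding a given cube, where $C=C(d)$. Each such set contains at least $j/2^d$ independent cubes. This event therefore has probability at most $2^d\sum_{j\ge L}C^j\theta^{j/2^d}=O(\theta^{2^d})$. We conclude that, with probability $1-O(\theta^{2^d})$, the cube $Q$ meets an unbounded path in $\{X\ge-c\}$.

Let $E=\{t\in[0,T]^d:X(t)\ge-c\}$. Let $\partial$ be the boundary of $[0,T]^d$, and let $A$ be the connected component of $E\cup\partial$ that contains $\partial$. By subadditivity and Lemma \ref{lem:excess}(d),
\[
\rho(E)\ge\rho(A)-\rho(\partial)=|A+Q|-O(T^{d-1}).
\]
A point $y\in[1,T]^d$ lies in $A+Q$ whenever $y-Q$ meets an unbounded path in $\{X\ge-c\}$. Taking expectations and letting $T\to\infty$, we find that
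\[
1-F_d(-c)=O(\theta^{2^d})=e^{-(2^{d-1}+o(1))c^2}. \qquad\qed
\]

\section{Proof of Theorem \ref{thm:below}}
\label{sec:below}

\paragraph{Upper bound.} The multiplicity of a card $w$ has mean at most $\lambda_w=Ne^{-h(w)}$. A non-negative integer variable with mean at most $\lambda$ has entropy at most $\log(1+\lambda)+\lambda\log(1+1/\lambda)$. Since $n^{-O(1)}\le\lambda_w\le N$, the multiplicity of $w$ has entropy $O(\min(1,\lambda_w)\log n)$. For every $s\in[0,1]$,
\[
\sum_w\min(1,\lambda_w)\le\sum_w\lambda_w^s=N^s\Big(\sum_i\pi_i^s\Big)^K.
\]
Subadditivity of entropy now gives $H(D)=O(Z\log n)$.

\paragraph{Lower bound.} For a distribution $\mu$ on $[r]$ and $s\in[0,1]$, put
\[
\psi(\mu,s)=s\log N+KH(\mu)+sK\sum_i\mu_i\log\pi_i .
\]
This function is concave in $\mu$ and affine in $s$. Its maximum over $\mu$ is $s\log N+K\log\sum_i\pi_i^s$. By the minimax theorem, some $\mu$ satisfies $\min(\psi(\mu,0),\psi(\mu,1))=\log Z$.

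Round $K\mu$ to an integer vector with sum $K$, and let $\cT$ be the set of cards with these color counts. All of them have the same probability $p$. By Stirling's formula,
\[
\#\cT\cdot\min(1,Np)\ge K^{-O(1)}Z .
\]
Apply Lemma \ref{lem:information} to $m$ disjoint cubes of side $k$, where
\[
m=\min\Big(\lfloor n/k\rfloor^d,\ \big\lfloor(e2^dKp)^{-1}\big\rfloor\Big).
\]
For large $k$ we have $m\ge1$, because $p\le(\max_i\pi_i)^K$. At most $2^dKm$ cards meet these cubes, so $\mathsf p(w)\le2^dKmp\le1/e$ for $w\in\cT$. Therefore
\[
H(D)\ge mp\,\#\cT=\Omega\big(K^{-1}\,\#\cT\cdot\min(1,Np)\big)\ge K^{-O(1)}Z . \qquad\qed
\]

\section{Discussion on the Threshold}
\label{sec:discussion}

In this section $\pi$ is non-uniform and $d\ge2$.

\paragraph{The reach of the entropy method.} The Fano bound on the error probability used in \cite{GGJ} equals $1-H(D)/H(G)+o(1)$, which is $1-F_d(c_n)+o(1)$ by Theorem \ref{thm:main}. It tends to $1$ exactly when $c_n\to+\infty$, and it becomes trivial exactly when $c_n\to-\infty$. Inside the window it gives only a constant. There, Corollary \ref{cor:range} still shows that the lattice is non-identifiable with high probability, with exponentially many alternatives.

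\paragraph{The width of the window.} Let $d=2$ and $k=\sqrt{2\log n/H}+a$ with $a$ bounded. Then
\[
\frac{H(D)}{H(G)}=F_2\big(-2aH/\sqrt V\big)+o(1).
\]
So for every integer $k$ within a bounded distance of $\sqrt{2\log n/H}$, the deck retains a positive fraction of the entropy and loses a positive fraction. This differs from the uniform case, where the results of \cite{NY,DPZ} confine the transition to two values of $k$. For $d\ge3$, the window has width of order $k^{1-d/2}$ in $k$, so for large $n$ it contains at most one integer.

\paragraph{The exponent below the window.} Suppose that $k^d\sim(1-\epsilon)\log n^d/H$. Expanding $\log\sum_i\pi_i^{1-u}=uH+u^2V/2+O(u^3)$ in Theorem \ref{thm:below} gives, for small $\epsilon$,
\[
\lim_{n\to\infty}\frac{\log H(D)}{\log n^d}=1-\frac{H}{2V}\epsilon^2+O(\epsilon^3).
\]
The intermediate estimate $O(n^{d(1-\epsilon/4)})$ in the proof of \cite[Lemma 3.9]{GGJ} therefore cannot hold for small $\epsilon$. The discrepancy comes from the atypical cards, whose probability is $o(1)$ but is dropped in that proof. The conclusion $H(D)=o(n^d)$ under \eqref{eq:ggj} is correct.

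\paragraph{Identifiability.} Our results do not locate the identifiability threshold, since $\cN=e^{o(n^d)}$ does not imply $\cN=1$. The two transitions can differ. Raymond, Bland, and McGoff \cite[Corollary 1.3]{RBM} proved non-identifiability when
\[
k^d\le\frac{(1-\epsilon)\log n^d}{2^{d-1}\log(1/q)},\qquad q=\sum_i\pi_i^2 .
\]
If $\pi=(1-p,p)$ with $p$ small enough, then $H>2^{d-1}\log(1/q)$. For such $\pi$, there is a range of $k$ in which the lattice is non-identifiable with high probability even though $H(D)=(1-o(1))H(G)$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For fixed non-uniform colors, with $k\to\infty$ and $k=o(n)$, we found the limiting fraction of entropy retained by the deck and the exponential growth rate of the number of colorings consistent with it. This settles how far the encoding argument of \cite{GGJ} can be taken. Two questions about the profile remain.

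\begin{enumerate}
\item Is $F_d$ analytic for $d\ge2$, or does it have a singularity?
\item Does $F_d(c)/(c^{2d-3}e^{-c^2/2})$ converge as $c\to+\infty$, and if so, what is the limit?
\end{enumerate}

\end{document}
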